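\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\let\Re\undefined \let\Im\undefined
\DeclareMathOperator{\Re}{Re}
\DeclareMathOperator{\Im}{Im}
\DeclareMathOperator{\Ai}{Ai}
\newcommand{\C}{\mathbb C}
\newcommand{\OO}{\mathcal O}
\newcommand{\U}{\mathcal U}
\newcommand{\one}{\mathbf 1}
\newcommand{\qh}{q_{\mathrm{HM}}}

\title{Orthogonal polynomials in the normal matrix model with two insertions:
the three phases and the two transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the polynomials of degree $n$ that are orthogonal in the plane with weight
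$|z^2+a^2|^{2cN}e^{-N|z|^2}$, as $n,N\to\infty$. We assume that $a^2>c$ and that $t=n/N$
stays above an explicit constant $t_0$, which is zero if $a^2\ge 2c$. The exponent $cN$
need not be an integer. We determine the support of the limiting zero distribution and
prove strong asymptotics on its complement in all three phases, in which the support is an
interval, a tree with five edges, and a graph with two loops. The first transition is
described by a Pearcey integral. The second is described, in a window of width $N^{-2/3}$,
by the Hastings--McLeod solution of Painlev\'e II. Kieburg, Kuijlaars and Lahiry had
treated the first phase for $a^2\ge2c$ and integer $cN$.
\end{abstract}

\section{Introduction}

\subsection{Planar orthogonal polynomials}

Given $N>0$ and a potential $V$, let $P_{n,N}$ be the monic polynomial of degree $n$ with
\[
\int_\C P_{n,N}(z)\,\bar z^k\,e^{-N|z|^2+2N\Re V(z)}\,dA(z)=0,\qquad 0\le k<n,
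\]
where $dA$ is area measure. It is the average characteristic polynomial in the normal
matrix model. When $n/N\to t$, the eigenvalues of that model fill a compact set $\Omega_t$
of area $\pi t$, the droplet. For a real constant $\ell$ put
\begin{equation}\label{uR}
u(z)=\frac1\pi\int_{\Omega_t}\log|z-s|\,dA(s)+\Re V(z)+\ell,\qquad R(z)=\tfrac12|z|^2-u(z).
\end{equation}
The droplet and $\ell$ are characterized by $R=0$ on $\Omega_t$ and $R\ge0$ on $\C$,
see \cite{ST}.

For general potentials with a simply connected, analytically bounded droplet, Hedenmalm and
Wennman \cite{HW} found the asymptotics of $P_{n,N}$ outside $\Omega_t$ and near its
boundary. Hedenmalm \cite{H} recently reached a fixed neighborhood of the boundary, and
\cite{GW} gives another approach. The zeros lie deeper inside the droplet, where these
results do not apply.

\subsection{Normal matrix model with insertions}

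The model with insertions has $V(z)=\sum_k c_k\log(z-a_k)$, a finite sum with $c_k>0$.
Balogh, Bertola, Lee and McLaughlin \cite{BBLM} treated one insertion for every $t$,
including a Painlev\'e II transition. Lee and Yang \cite{LY} treated several insertions
with $c_kN$ fixed. For fixed $c_k$ and droplets with holes there is recent work on exterior
asymptotics and on the free energy \cite{BYY,BHWY}.

Our subject is the potential
\begin{equation}\label{V}
V(z)=c\log(z^2+a^2),\qquad a,c>0,
\end{equation}
of Kieburg, Kuijlaars and Lahiry \cite{KKL}. For $a^2\ge2c$ they described three phases of
the limiting zero distribution (the mother body), separated by critical values $t^*<t_c$.
Their main theorem gives strong asymptotics in the first phase $0<t<t^*$ when $cN$ is an
integer. They expected the integrality to be unnecessary, left the other two phases open,
and predicted Pearcey behavior at $t^*$ and Painlev\'e II behavior at $t_c$. We settle each
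of these points. A change of the mother body inside a smoothly growing droplet, such as the
one at $t^*$, was found earlier for a cubic potential by Bleher and Silva \cite{BS}.

\subsection{Type I multiple orthogonality}

The analysis in \cite{KKL} rests on the type I characterization of Berezin, Kuijlaars and
Parra \cite{BKP}, which requires $\gamma=cN$ to be an integer. From $t_c$ onwards we use
the following version for real $\gamma>0$. With principal powers, let
\[
W(z)=(a+iz)^\gamma(a-iz)^\gamma,\qquad e_0(z)=z^n(z^2)^\gamma .
\]

\begin{lemma}\label{typeI}
Let $P$ be monic of degree $n$ and let $E$ be entire. Let $\psi_\pm$ be analytic in
$\C\setminus\pm i[0,\infty)$, bounded near $0$, and $\OO(|z|^{\gamma-1}e^{\pm aN\Im z})$ as
$z\to\infty$. If $PW=e_0E+\psi_++\psi_-$ off the imaginary axis, then $P=P_{n,N}$ for the
potential \eqref{V}.
\end{lemma}

\begin{proof}
As in \cite{BBLM}, we use Stokes' theorem. Fix $0\le k<n$. For $\Re z\ne0$ let
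$I(s_1,s_2)=\int_{s_1}^{s_2}s^kW(s)e^{-Nzs}ds$, along a path in the left or right
half-plane, whichever contains $z$. Put
\[
X=\psi_+I(-ia,\bar z)+\psi_-I(ia,\bar z)+\one_{|z|<a}\,e_0E\,I(a^2/z,\bar z).
\]
As $z\to\infty$ we have $I(\mp ia,\bar z)=\OO(|z|^{-\gamma-1}e^{\mp aN\Im z})$, because $W$
vanishes to order $\gamma$ at the initial point and $\Re(zs)$ grows at a rate comparable to
$|z|$ along the straight segment. As $z\to0$ we have
$I(a^2/z,\bar z)=\OO(|z|^{-k-2\gamma-1})$. So $X$ is bounded and $X=\OO(|z|^{-2})$.

Clearly $X$ is continuous across $|z|=a$. We can also write
\[
X=\begin{cases}
PW\,I(-ia,\bar z)+\psi_-I(ia,-ia)-e_0E\,I(-ia,a^2/z),&|z|<a,\\
(PW-e_0E)\,I(-ia,\bar z)+\psi_-I(ia,-ia),&|z|>a.
\end{cases}
\]
Let $z$ cross the positive imaginary axis from right to left. Then $e_0$ is multiplied by
$e^{-2\pi i\gamma}$, and so is $W$ if $|z|>a$. The integral $I(-ia,s)$ is multiplied by
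$e^{2\pi i\gamma}$ if $s\in-i(a,\infty)$. The other factors are continuous. Hence $X$ has no
jump there, and likewise none on the negative imaginary axis. Therefore
\[
0=\int_\C\bar\partial X\,dA
=\int_\C\big(PW-\one_{|z|>a}e_0E\big)\,\overline{z^kW}\,e^{-N|z|^2}dA .
\]
On a circle $|z|=r>a$, the function
$e_0E\,\overline{z^kW}=r^{4\gamma}z^nE\,\overline{z^k(1+a^2/z^2)^\gamma}$ has only positive
Fourier modes. So the term with $E$ integrates to zero.
\end{proof}

\section{Statement of results}

In this section $V$ is given by \eqref{V} and $a^2>c$. We write
\[
T=t+2c,\qquad b=a+\sqrt c,\qquad t_c=b^2-2c .
\]
Throughout the paper $\eta$ is a positive constant that may change from line to line.

\subsection{Droplet and mother body}

Let $p_0=\max\big(0,1-\sqrt{2-2c/a^2}\big)$ and $t_0=2a^2p_0^2$. Thus $t_0=0$ when
$a^2\ge2c$. For $p_0<p<1$ let $\lambda$ be the positive root of
$\lambda(1-p^2+2p\lambda)=2c/a^2$, and put
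\begin{equation}\label{param}
\begin{gathered}
t(p)=a^2p(1+2p\lambda-\lambda^2),\qquad q=\frac{p+\lambda}{1+p\lambda},\qquad
\rho=a\sqrt p\,(1+p\lambda),\\
f(w)=\rho w\,\frac{w^2+q}{w^2+p}.
\end{gathered}
\end{equation}
Let $p^*$ be the root in $(0,\frac13)$ of $4a^2p(1+3p^2)^2=c(1-9p^2)^2$. Put $t^*=t(p^*)$ if
$p^*>p_0$, and $t^*=t_0$ otherwise.

\begin{theorem}\label{thm:droplet}
The function $t(p)$ increases from $t_0$ to $t_c$. For $t=t(p)$, the map $f$ is univalent
in a neighborhood of $|w|\ge1$ and maps $|w|>1$ onto the exterior of $\Omega_t$, where
$R>0$. The critical points of $f$ are real if $t\le t^*$. If $t>t^*$, there is one in each
open quadrant.
\end{theorem}

For $a^2\ge2c$ this form of the droplet was proved in \cite{KKL} for $t<t^*$ and announced
there for $t<t_c$, and $t^*$ is the critical value of that paper. For $t<t_c$ we let
$F=f^{-1}$ outside $\Omega_t$, and
\[
g(z)=\frac1{\pi t}\int_{\Omega_t}\log(z-s)\,dA(s),\qquad
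H(w)=\Re\big(f(w)f(1/w)\big)-u(f(1/w))\quad(|w|<1).
\]
For $t\ge t_c$ let $\beta$ be the smaller root of $ay^2-(a^2+T-c)y+aT$, so that $\beta=b$
at $t=t_c$. Put
\begin{equation}\label{hdef}
\kappa=T\log\beta-c\log(\beta-a)-a\beta,\qquad h(z)=T\log|z|-c\log|z-ia|-a\Im z-\kappa .
\end{equation}

\begin{theorem}\label{thm:body}
For $t>t_0$ there is a compact set $\Sigma_t$, symmetric in both axes, of the following
form.
\begin{enumerate}
\item[\rm(a)] If $t\le t^*$, then $\Sigma_t=[-x_1,x_1]$, where $x_1$ is the value of $f$ at
its largest critical point.
\item[\rm(b)] If $t^*<t<t_c$, then $\Sigma_t$ consists of $[-x_0,x_0]$ and one analytic arc
in each open quadrant. Here $x_0$ is the least $x>0$ such that $H$ has the same value at
the three solutions of $f(w)=x$. The arc in the first quadrant joins $x_0$ to a critical
value of $f$. For $z$ on this arc, $H$ has the same value at the two solutions of $f(w)=z$
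in that quadrant.
\item[\rm(c)] If $t\ge t_c$, then $\Sigma_t$ again consists of $[-x_0,x_0]$ and one
analytic arc in each open quadrant. Now $x_0$ is the positive zero of $h$. The arc in the
first quadrant joins $x_0$ to $i\beta$. It is the zero set of $h$ in the part of that
quadrant where $|z|\le\sqrt T$ and $|z-ia|\ge\beta-a$.
\end{enumerate}
In cases {\rm(a)} and {\rm(b)}, $\Sigma_t$ lies in the interior of $\Omega_t$, and $F$,
$(\rho F')^{1/2}$ and $g'$ continue analytically to $\C\setminus\Sigma_t$, with $F'\ne0$.
\end{theorem}

In case (c) the set $\overline\C\setminus\Sigma_t$ has three components. We call them
$G_0\ni\infty$ and $G_\pm\ni\pm ia$.

\subsection{Strong asymptotics of the polynomials}

From now on $t=n/N$, where $N$ is any positive real number. Let
\[
e_+(z)=i^ne^{N\kappa}(a+iz)^\gamma e^{-iaNz},\qquad e_-(z)=(-1)^ne_+(-z).
\]
Then $e_0/W=z^n(1+a^2/z^2)^{-\gamma}$ is analytic in $G_0\setminus\{\infty\}$, and
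$e_\pm/W$ is analytic in $G_\pm$. None of them has zeros there. Let $\qh$ be the solution
of $\qh''=\sigma\qh+2\qh^3$ with $\qh(\sigma)\sim\Ai(\sigma)$ as $\sigma\to+\infty$. It is
positive on $\mathbb R$ \cite{HM}.

\begin{theorem}\label{thm:main}
Let $a^2>c$ and $n\to\infty$.
\begin{enumerate}
\item[\rm(a)] Uniformly for $(z,t)$ in compact subsets of
$\{t_0<t<t_c,\ z\in\overline\C\setminus\Sigma_t\}$,
\begin{equation}\label{mainA}
P_{n,N}(z)=(\rho F'(z))^{1/2}e^{ng(z)}\big(1+\OO(N^{-1})\big).
\end{equation}
\item[\rm(b)] Let $\varphi_2=c/(\beta-a)^2-T/\beta^2$. Uniformly for $(z,t)$ in compact
subsets of $\{t>t_c,\ z\in\overline\C\setminus\Sigma_t\}$,
\[
P_{n,N}(z)=\begin{cases}
\dfrac{e_0(z)}{W(z)}\big(1+\OO(e^{-\eta N})\big),&z\in G_0,\\[3mm]
\dfrac{e_\pm(z)}{W(z)}\,\dfrac{1+\OO(N^{-1})}{\sqrt{2\pi N\varphi_2}\,(\beta\pm iz)},
&z\in G_\pm .
\end{cases}
\]
\item[\rm(c)] Let $\varepsilon=(b\sqrt c/(aN))^{1/3}$ and suppose that
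$\sigma=N\varepsilon(t-t_c)/b$ is bounded. Take $\beta=b$ in \eqref{hdef}, and let
$G_0,G_\pm$ be the domains for $t_c$. Uniformly on compact subsets of these domains,
\[
P_{n,N}(z)=\begin{cases}
\dfrac{e_0(z)}{W(z)}\Big(1+\dfrac{2b\varepsilon}{z^2+b^2}
\displaystyle\int_\sigma^\infty\qh(x)^2dx+\OO(\varepsilon^2)\Big),&z\in G_0,\\[3mm]
\dfrac{e_\pm(z)}{W(z)}\,\dfrac{\varepsilon\,\qh(\sigma)}{b\pm iz}
\big(1+\OO(\varepsilon)\big),&z\in G_\pm .
\end{cases}
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The main theorem of \cite{KKL} is part (a) for $a^2\ge2c$, $t<t^*$ and integer $cN$. It
matters that $g$ is taken at $t=n/N$. If $t$ is frozen and $n-Nt$ is bounded, a factor
$(\rho F)^{n-Nt}$ appears, as in \cite[Theorem 1.3]{BBLM}. Parts (b) and (c) are the
analogues of \cite[Theorems 1.4 and 1.5]{BBLM}.
\end{remark}

Formula \eqref{mainA} holds uniformly through $t^*$. The first transition shows near the
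endpoints of the interval. Suppose that $t^*>t_0$, which is always so for $a^2\ge2c$. With
all quantities taken at $t=t^*$, let $S(s)=f(1/F(s))$ and
\[
\begin{gathered}
x_*=3\rho\sqrt{3p},\qquad s_*=f(1/\sqrt{3p}),\qquad C_*=(\rho F'(s_*))^{1/2}/F(s_*),\\
k_1=(\log F)'(s_*),\qquad k_2=-(\log F)''(s_*),\qquad k_4=-S'''(s_*)/6 .
\end{gathered}
\]

\begin{theorem}\label{thm:pearcey}
Suppose $t^*>t_0$. Then $k_2,k_4>0$. Put $\varepsilon_*=(k_4N)^{-1/4}$ and
\[
t=t^*+\frac{\tau}{k_2N\varepsilon_*^2},\qquad z=x_*+k_1(t-t^*)+\frac y{N\varepsilon_*}.
\]
Uniformly for bounded $\tau\in\mathbb R$ and $y\in\C$, with $u$ and $\ell$ taken at $t=n/N$,
\begin{multline*}
P_{n,N}(z)=C_*\sqrt{2\pi N}\,\varepsilon_*\,e^{N(zs_*-u(s_*)-V(z)-\ell)}\\
\times\Big(\frac1{2\pi i}\int_{e^{-\pi i/4}\infty}^{e^{\pi i/4}\infty}
e^{\xi^4/4+\tau\xi^2/2-y\xi}\,d\xi+\OO(N^{-1/4})\Big).
\end{multline*}
\end{theorem}

\begin{theorem}\label{thm:zeros}
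Let $n/N\to t>t_0$. If $t=t_c$, assume that $n/N-t_c=\OO(N^{-2/3})$. Then all zeros of
$P_{n,N}$ tend to $\Sigma_t$, and the normalized zero counting measures converge weakly to
a probability measure $\mu_t$ with support $\Sigma_t$. Off $\Sigma_t$, the function
$\int\log|z-s|\,d\mu_t(s)$ equals $\Re g$ if $t<t_c$. If $t\ge t_c$, it equals
$\lim n^{-1}\log|e_j/W|$ in $G_j$ for $j\in\{0,+,-\}$.
\end{theorem}

\subsection{About the proof and the organisation of the paper}

Section \ref{sec:droplet} treats the droplet and the curves of the third phase. In Section
\ref{sec:sd} we express $P_{n,N}$ inside a simply connected droplet as a contour integral
of its Cauchy transform, and evaluate it by the classical saddle point method. The pairing
of $P_{n,N}$ with its Cauchy transform comes from Its and Takhtajan \cite{IT}, see also
\cite{H}. Integral representations play a similar role for Carleman polynomials \cite{MD}.
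In Section \ref{sec:pre} we decide which saddle points contribute, and this gives the
results for $t<t_c$. In Section \ref{sec:post} we construct the functions of Lemma
\ref{typeI} from a linear integral equation, which covers $t>t_c$ and the critical window.

\section{Proofs of Theorems \ref{thm:droplet} and \ref{thm:body}(c)}\label{sec:droplet}

\subsection{The droplet}

The condition $p>p_0$ gives $\lambda<1$, and so $0<p<q<1$. Implicit differentiation yields
\[
a^{-2}t'(p)=1-\lambda^2+4p\lambda+\frac{4p\lambda(\lambda-p)^2}{1-p^2+4p\lambda}>0,
\]
and the limits of $t(p)$ at $p_0$ and $1$ are $t_0$ and $t_c$.

The critical points of $f$ solve $w^4+(3p-q)w^2+pq=0$. As a quadratic in $w^2$, this has
discriminant $(q-p)(q-9p)$. So the critical points are real if $q\ge9p$, and otherwise there
is one in each open quadrant, of modulus $(pq)^{1/4}$. The inequality $q\ge9p$ reads
$\lambda(1-9p^2)\ge8p$. By the equation for $\lambda$, it is equivalent to $p\le p^*$. Since
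$1+3p-q+pq>0$, no critical point lies on the unit circle.

Next,
\begin{equation}\label{ff}
f(w)f(1/w)=\rho^2\,\frac{1+q^2+q(w^2+w^{-2})}{1+p^2+p(w^2+w^{-2})}
\end{equation}
is a strictly increasing function of $w^2+w^{-2}\in[-2,\infty)$. Hence $|f|$ is strictly
monotone on each quarter of the unit circle. Moreover
\[
\rho^{-1}f(e^{i\theta})=e^{i\theta}
+(q-p)\frac{(1+p)\cos\theta-i(1-p)\sin\theta}{|e^{2i\theta}+p|^2}
\]
lies in the same open quadrant as $e^{i\theta}$, because $q-p<1-p$. So $f$ maps the circle
to a Jordan curve. By the argument principle, $f$ is univalent near $|w|\ge1$. Let $\Omega$
be the closed interior of the curve.

The function $S=f(1/F)$ equals $\bar z$ on $\partial\Omega$. Its poles outside $\Omega$ are
$f(\pm i/\sqrt p)=\pm ia$. By \eqref{param} they have residue
\[
\rho^2\,\frac{(q-p)(1-3p^2+pq+p^3q)}{2p(1-p^2)^2}=c,
\]
and $zS(z)\to\rho^2q/p=T$ at infinity. The Cauchy--Green formula now shows that
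$\frac1\pi\int_\Omega\frac{dA(s)}{z-s}+V'(z)$ equals $\bar z$ in $\Omega$ and $S(z)$
outside. Thus $\Omega$ has area $\pi t$, and the function $R$ built from $\Omega$ vanishes
on $\Omega$ for a suitable $\ell$.

It remains to prove that $R>0$ outside. Since $\Delta R=2$ there, $R\sim d^2$ at a small
distance $d$ from $\Omega$. Also $R\to+\infty$ at $\pm ia$ and at $\infty$. The gradient
$z-\overline{S(z)}$ vanishes at $z=f(re^{i\theta})$, $r>1$, exactly when
$f(re^{i\theta})=f(r^{-1}e^{i\theta})$, that is, when
\[
e^{2i\theta}+pq\,e^{-2i\theta}+p(r^2+r^{-2})=q-p .
\]
This forces $e^{2i\theta}=-1$ and determines $r$. So there is at most one pair $\pm z$ of
critical points. The gradient has winding number $1$ on a large circle, on a curve just
outside $\partial\Omega$, and on small circles about $\pm ia$. The indices of the critical
points therefore add up to $-2$, and by symmetry each is $-1$. So $R$ has no local minimum
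outside $\Omega$. Hence $R>0$ there, and $\Omega=\Omega_t$. \qed

\subsection{The curves for $t\ge t_c$}

We have $\frac d{dy}h(iy)=T/y-c/(y-a)-a$. This is positive on $(0,a)$. Its zeros are $\beta$
and $T/\beta$, and it equals $(T-b^2)/b\ge0$ at $y=b$. Thus $a<\beta\le b\le\sqrt T$, and
$h(iy)$ increases from $0$ on $[\beta,\sqrt T]$. For $t>t_c$ its second derivative at
$\beta$ is $\varphi_2>0$.

Along a circle centered at $ia$, the derivative of $h$ with respect to $\Im z$ is
$a(T|z|^{-2}-1)$. Along a circle centered at $0$ it is $a(c|z-ia|^{-2}-1)$. Hence, apart
from the point $i\beta$,
\begin{equation}\label{signs}
h<0\ \text{ on }\ \{|z-ia|=\beta-a\}\cup i[0,2a-\beta],\qquad
h>0\ \text{ on }\ \{|z|=\sqrt T\}\cup i[\beta,\sqrt T].
\end{equation}
On the positive real axis $h$ increases from $-\infty$, so it has one zero $x_0<\sqrt T$.

For $r>\beta-a$ consider the part of the circle $|z-ia|=r$ in the closed first quadrant
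with $|z|\le\sqrt T$. Along it $h$ increases with $\Im z$, and $h>0$ at the upper end. At
the lower end $h\le0$ exactly when $r\le|x_0-ia|$. For these $r$ there is one zero, which
depends analytically on $r$ and tends to $i\beta$ as $r\to\beta-a$. This proves Theorem
\ref{thm:body}(c). It also shows that $G_+$ contains the disk $|z-ia|<\beta-a$, and that
\begin{equation}\label{signsG}
h<0\text{ in }G_+\text{ and }h>0\text{ in }G_0,\quad\text{where }
\Im z\ge0,\ |z|\le\sqrt T,\ |z-ia|\ge\beta-a.
\end{equation}

\section{Steepest descent analysis in a simply connected droplet}\label{sec:sd}

In this section $V$ may have any number of insertions. We let $t$ range over a compact
interval on which $\Omega=\Omega_t$ is a closed Jordan domain, $R>0$ outside $\Omega$, and
the exterior map $f(w)=\rho w+\OO(1)$, $\rho>0$, is univalent in a fixed neighborhood of
$|w|\ge1$ and continuous in $t$. By Theorem \ref{thm:droplet}, this covers \eqref{V} on
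compact subintervals of $(t_0,t_c)$.

Outside $\Omega$ put $\U=tg+V+\ell$ and $S=\U'$. Then $\Re\U=u$, and $S=\bar z$ on
$\partial\Omega$. The identity
\begin{equation}\label{refl}
\overline{S(f(w))}=f(1/\bar w)
\end{equation}
extends $f$ to a rational function. It also continues $S$, $\U$ and $g$ across
$\partial\Omega$. At a small distance $d$ from $\partial\Omega$, on either side,
\begin{equation}\label{quad}
\tfrac12|z|^2-\Re\U(z)=d^2+\OO(d^3).
\end{equation}

\subsection{Passes}

For $z$ in the interior $\Omega^\circ$ define
\[
\phi_z(\zeta)=\Re(\bar z\zeta)-u(\zeta)=\tfrac12|z|^2-\tfrac12|\zeta-z|^2+R(\zeta).
\]
This function is superharmonic on $\C$ and equals $+\infty$ at the insertions. Away from
them it is $C^1$, and it is harmonic outside $\Omega$. Its only critical point in $\Omega$
is the local maximum $z$. The other critical points, which we call \emph{saddles}, solve
$S(\zeta)=\bar z$. By \eqref{refl} they are
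\begin{equation}\label{saddles}
\zeta=f(1/\bar w),\qquad f(w)=z,\quad 0<|w|<1 .
\end{equation}
A saddle is \emph{simple} if $S'(\zeta)\neq0$, that is, if $w$ is a simple root.

Call a component of $\{\phi_z>m\}$ \emph{confined} if it is bounded and contains no
insertion. Such a component contains a local maximum, and hence contains $z$. So there is
at most one for each $m$. There is one for $m$ just below $\frac12|z|^2$, and none for very
negative $m$. Let $v(z)$ be the infimum of the levels that have one. Let $D_z$ be the
component of $\{\phi_z>v(z)\}$ containing $z$. The saddles on $\partial D_z$ are the
\emph{passes} of $z$.

\begin{lemma}\label{passes}
\begin{enumerate}
\item[\rm(a)] $D_z$ is a confined Jordan domain without saddles, and $z$ has at least one
pass. Every pass also lies on the boundary of an unconfined component of $\{\phi_z>v(z)\}$.
\item[\rm(b)] Suppose that all passes $\zeta_j$ at $(\hat z,\hat t)$ are simple, and
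continue them as saddles $\zeta_j(z,t)$. For $(z,t)$ near $(\hat z,\hat t)$, the passes are
those $\zeta_j(z,t)$ at which $\phi_z$ is largest.
\item[\rm(c)] If $z$ is close enough to $\partial\Omega$, its only pass is
$z^*=f(1/\overline{F(z)})$, and it is simple.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) $D_z$ is the union of the confined components at levels above $v(z)$. At infinity
$u\to+\infty$ and $\nabla u\to0$. So if $\zeta$ is large and $\phi_z(\zeta)>v(z)$, then
$\Re(\bar z\zeta)>0$ and $\phi_z$ increases along the ray $\zeta+sz$, $s\ge0$. Such a point
lies in no confined component. Hence $D_z$ is bounded, and so confined.

Near a saddle at level $m$, the set $\{\phi_z>m\}$ consists of at least two sectors. They
lie in different components. Otherwise a Jordan curve on which $\phi_z\ge m$ would enclose
points with $\phi_z<m$, against the minimum principle. This gives the last claim. It also
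excludes a saddle in $D_z$, which would produce two confined components at one level. It
shows further that $\partial D_z$ is locally an arc. The minimum principle excludes holes,
so $D_z$ is a Jordan domain. If there were no pass, a slightly larger domain would have
$\phi_z<v(z)$ on its boundary, contradicting the definition of $v(z)$.

For (b) and (c) we use the following criterion. Let $D$ be a Jordan domain with no
insertion in its closure. Suppose that $m=\max_{\partial D}\phi_z$ is attained only at
simple saddles, near which $\partial D$ is smooth and the maximum is nondegenerate. Then
these saddles are exactly the passes. Indeed, each has one of its two sectors in $D$, so it
borders a confined component at level $m$ that lies in $D$. Since $D_z$ has no saddles,
$m=v(z)$ and this component is $D_z$. A pass inside $D$ would border a second confined
component.

(b) Push $\partial D_{\hat z}$ slightly outward, keeping the passes fixed. This gives a
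Jordan domain $D$ such that
\begin{equation}\label{D}
\overline{D_{\hat z}}\setminus\{\zeta_j\}\subset D,\qquad
\phi_{\hat z}<v(\hat z)\text{ on }\partial D\setminus\{\zeta_j\},\qquad
\overline D\text{ contains no insertion}.
\end{equation}
Near $\zeta_j$ we let $\partial D$ be a short arc $L_j$, made of the two steepest descent
paths adjacent to $D_{\hat z}$. This construction works for passes of any order. For simple
passes $L_j$ is smooth. After a $C^2$-small deformation it goes through $\zeta_j(z,t)$, and
the criterion applies.

(c) Let $d$ be the distance from $z$ to $\partial\Omega$, and write
$\zeta=z+\frac12(z^*-z)\xi$. By \eqref{quad}, as $d\to0$,
\[
d^{-2}\big(\phi_z(\zeta)-\tfrac12|z|^2\big)\to\max(\Re\xi-1,0)^2-\tfrac12|\xi|^2 .
\]
The convergence is locally uniform, and holds with derivatives near $\xi=2$. The point
$\xi=2$ is a saddle for every $d$. Apply the criterion to the disk $|\xi|<2$.
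\end{proof}

\subsection{A priori estimates}

Write $P=P_{n,N}$ and $\check u=u-\Re V-\ell$. The measure $d\nu=e^{-2N(\check u+R)}dA$ is a
constant multiple of the orthogonality measure. For a local branch of $V$ put
\[
\psi=Pe^{N(V+\ell)},\qquad
\Phi(\zeta)=\frac{e^{-N(V(\zeta)+\ell)}}\pi\int\frac{\overline{P(s)}}{\zeta-s}\,d\nu(s).
\]
Then $\bar\partial\Phi=\bar\psi\,e^{-N|\zeta|^2}$. On a disk without insertions, the mean
value property gives
\begin{equation}\label{mean}
(1-e^{-Nr^2})\,\overline{\psi(z)}
=\frac N\pi\int_{|\zeta-z|<r}\overline{\psi(\zeta)}\,e^{N\bar z\zeta-N|\zeta|^2}dA(\zeta).
\end{equation}

\begin{lemma}\label{apriori}
Uniformly on $\C$ we have $\psi=\OO(N^{1/4}e^{Nu})$ and $\Phi=\OO(N^{1/2}e^{-Nu})$. For each
$r>1$ there are uniformly bounded analytic functions $B_N$ on $\{|F|>r\}\cup\{\infty\}$
such that, on this set,
\[
\Phi\,e^{N\U}=\sqrt{2\pi/N}\;\frac{(\rho F')^{1/2}}{F}\,B_N+\OO(e^{-\eta N}).
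\]
\end{lemma}

\begin{proof}
We first build a comparison polynomial, as in \cite{HW}. Let $\chi$ be a smooth cutoff that
equals $1$ near $\C\setminus\Omega^\circ$ and vanishes a little further inside. We use
H\"ormander's theorem \cite[Theorem 4.4.2]{Ho} with the subharmonic weight $2N\check u$. It
gives a solution of $\bar\partial X=e^{ng}\bar\partial\chi$ with
\[
\int\frac{|X|^2e^{-2N\check u}}{(1+|z|^2)^2}\,dA
\le\int|e^{ng}\bar\partial\chi|^2e^{-2N\check u}dA=\OO(e^{-\eta N}),
\]
where the last step uses \eqref{quad}. The function $Xe^{-ng}$ is analytic where $\chi=1$,
and its singularity at $\infty$ is removable. By the mean value inequality on disks of
radius $1/N$ centered on $\partial\Omega$, and the maximum principle, it is exponentially
small on $\C\setminus\Omega^\circ$. So $Q=\chi e^{ng}-X$ is a polynomial of degree $n$, and
\begin{equation}\label{Q}
Q=e^{ng}\big(1+\OO(e^{-\eta N})\big)\quad\text{on }\overline\C\setminus\Omega^\circ .
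\end{equation}
By \eqref{quad} and the positivity of $R$, the norm of $Q$ in $L^2(\nu)$ is $\OO(N^{-1/4})$.
The same holds for $P$, which has the least norm among monic polynomials of degree $n$. Now
\eqref{mean} with $r=N^{-1/2}$, which is also valid for $Q$, and the Cauchy--Schwarz
inequality give $|P|,|Q|=\OO(N^{1/4}e^{N\check u})$ on $\Omega$. The maximum principle
extends this to $\C$. This proves the bound on $\psi$.

Since $P$ is orthogonal to the polynomial $s\mapsto(Q(\zeta)-Q(s))/(\zeta-s)$,
\begin{equation}\label{QC}
Q(\zeta)\,\Phi(\zeta)\,e^{N(V(\zeta)+\ell)}
=\frac1\pi\int\frac{Q(s)\overline{P(s)}}{\zeta-s}\,d\nu(s).
\end{equation}
Here $|QP|\,d\nu=\OO(N^{1/2})e^{-2NR}dA$. With \eqref{Q}, this proves the bound on $\Phi$
outside $\Omega^\circ$. For $s\in\Omega$, the function
$\zeta\mapsto\Phi(\zeta)e^{N(\bar s\zeta-|s|^2/2)}$ is therefore $\OO(N^{1/2})$ on
$\partial\Omega$. Its $\bar\partial$-derivative is $\OO(N^{1/4})$ on $\Omega$. Subtract the
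Cauchy transform of this derivative, apply the maximum principle, and take $\zeta=s$. This
proves the bound in $\Omega$.

Finally, split the integral in \eqref{QC} along $|F(s)|=\sqrt r$. The outer part is
exponentially small. On $|F(\zeta)|>r$ the inner part is analytic, and it is
$\OO(N^{-1/2}/|F(\zeta)|)$ by the Cauchy--Schwarz inequality. It defines $B_N$.
\end{proof}

\subsection{The integral representation}

\begin{proposition}\label{rep}
Formula \eqref{mainA} holds uniformly on a fixed neighborhood of
$\overline\C\setminus\Omega^\circ$. Let $\hat z\in\Omega_{\hat t}^\circ$, and let $D$ and
$L_j$ be as in \eqref{D}, with $\partial D$ positively oriented. Fix a branch of $V$ on
$\overline D$. Then, uniformly for $(z,t)$ near $(\hat z,\hat t)$,
\begin{equation}\label{intrep}
\overline{\psi(z)}=\frac1i\sqrt{\frac N{2\pi}}\sum_j\int_{L_j}
\frac{(\rho F')^{1/2}}{F}\,B_N\,e^{N(\bar z\zeta-\U(\zeta))}d\zeta
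+\OO\big(e^{N(\hat v-\eta)}\big),
\end{equation}
where $\hat v$ is $v(\hat z)$ at $\hat t$, and $B_N=1+\OO(N^{-1})$. If the passes are
simple, then
\begin{equation}\label{sum}
P_{n,N}(z)=\sum_j(\rho F_j'(z))^{1/2}e^{ng_j(z)}\big(1+\OO(N^{-1})\big).
\end{equation}
Here $\zeta_j=\zeta_j(z,t)$, $F_j=1/\overline{F(\zeta_j)}$ is a branch of $f^{-1}$, and
$tg_j=z\bar\zeta_j-\overline{\U(\zeta_j)}-V(z)-\ell$. The orientation of $L_j$ fixes the
square root.
\end{proposition}

\begin{proof}
Define $r_0>0$ by $\frac12|\hat z|^2-\frac12r_0^2=\hat v$. Since $R\ge0$, the disk
$|\zeta-\hat z|<r_0$ lies in $D_{\hat z}$. Since $R>0$ at the passes, its closure contains
none of them. So there is $r_1>r_0$ such that the disk $|\zeta-z|\le r_1$ lies in $D$ for all
$z$ near $\hat z$.

Use \eqref{mean} with this radius. By Lemma \ref{apriori}, the integrand is
$\OO(N^{1/4}e^{N(|z|^2-|\zeta-z|^2)/2})$. We may therefore enlarge the disk to $D$ and drop
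the term $e^{-Nr_1^2}\overline{\psi(z)}$, with an error $\OO(e^{N(\hat v-\eta)})$. Stokes'
theorem gives
\[
\overline{\psi(z)}=\frac N{2\pi i}\oint_{\partial D}\Phi(\zeta)e^{N\bar z\zeta}d\zeta
+\OO\big(e^{N(\hat v-\eta)}\big).
\]
The new integrand is $\OO(N^{1/2}e^{N\phi_z})$, so by \eqref{D} only the arcs $L_j$ matter.
Take $r>1$ so close to $1$ that they lie in $|F|>r$. For a small enough neighborhood of
$(\hat z,\hat t)$ we obtain \eqref{intrep}, with the bounded functions $B_N$ of Lemma
\ref{apriori}.

At a simple pass, \eqref{refl} gives
$S'(\zeta_j)=-F'(\zeta_j)/\big(F(\zeta_j)^2\,\overline{F_j'(z)}\big)$. The functions $B_N$
are analytic and uniformly bounded. So the saddle point method shows that $L_j$ contributes
\begin{equation}\label{contrib}
(\rho F_j'(z))^{1/2}e^{ng_j(z)}\big(\overline{B_N(\zeta_j)}+\OO(N^{-1})\big)
\end{equation}
to $P(z)$. The root is the one for which
$iF(\zeta_j)F'(\zeta_j)^{-1/2}\,\overline{F_j'(z)^{1/2}}$ points along the path of steepest
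descent, in the direction of $L_j$.

It remains to identify $B_N$. Let $z=f(w)$, with $w$ in a closed annulus in $|w|<1/r$ so
close to the unit circle that Lemma \ref{passes}(c) applies. For the pass $z^*$ we have
$F_j=F$. The root is the usual one, since $iF\,\overline{F'^{1/2}}/F'^{1/2}$ is the positive
tangent to $\partial\Omega$. Also $z\overline{z^*}-\overline{\U(z^*)}=\U(z)$, since both
sides are analytic and agree on $\partial\Omega$. So $g_j=g$, and \eqref{contrib} says that
\[
\big(Pe^{-ng}(\rho F')^{-1/2}\big)(f(w))=\overline{B_N(f(1/\bar w))}+\OO(N^{-1})
\]
on the annulus. The left side is analytic on and outside the annulus, with value $1$ at
$\infty$. The main term on the right is analytic on and inside it. By Cauchy's formula, each
of the two is $1+\OO(N^{-1})$ on its own side of the middle circle. The first of these
statements is \eqref{mainA} near the closed exterior. The second gives $B_N=1+\OO(N^{-1})$
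near the $L_j$, because $r$ and the annulus can be taken as close to $1$ as we wish. Now
\eqref{sum} follows from \eqref{contrib}.
\end{proof}

\section{Proofs of the results for $t<t_c$}\label{sec:pre}

We return to \eqref{V}, with $t_0<t<t_c$. Let $\Sigma_t$ be the set of $z\in\Omega^\circ$
that have more than one pass, or a pass that is not simple. It is symmetric in both axes. By
Lemma \ref{passes} it is compact, and $\{(z,t):z\notin\Sigma_t\}$ is open. For
$z\in\Omega^\circ$ the three roots of $f(w)=z$ lie in the unit disk, and the value of
$\phi_z$ at the saddle \eqref{saddles} is $H(w)$.

\subsection{Proof of Theorem \ref{thm:body}(a),(b)}

We begin with two consequences of symmetry.

(i) Let $z$ be in the closed first quadrant, and put $\zeta^\#=|\Re\zeta|+i|\Im\zeta|$. Then
$\phi_z(\zeta^\#)\ge\phi_z(\zeta)$, and \emph{equality holds at every pass}. To see this,
take the union of $D_z$, the pass, and an adjacent unconfined component. It is connected. If
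the inequality were strict at the pass, the image of this union under $\#$ would lie in
$D_z$. But that image is unbounded or contains $ia$.

(ii) If $z$ lies on an axis, then the Jordan domain $D_z$ is symmetric in that axis. So it
meets the axis in an interval, whose endpoints are the only points of $\partial D_z$ on the
axis. Thus \emph{a pass on that axis is the saddle nearest to $z$ on its side}.

\paragraph{The imaginary axis.}
The poles $\pm i\sqrt p$ cut the imaginary axis into three intervals, and $f$ maps each of
them onto the whole axis. So for $z=iy\in\Omega^\circ$ with $y>0$, all saddles are simple and
imaginary. By (i) and (ii) there is only one pass, and $iy\notin\Sigma_t$. For $z=0$ there
are two saddles. They are simple and conjugate, so both are passes. By Lemma
\ref{passes}(b), $\Sigma_t$ coincides with $\mathbb R$ near $0$.

\paragraph{The real axis.}
Let $J$ be the set of $x\in(0,f(1))$ for which $f(w)=x$ has one real root $w_r$ and two
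nonreal roots $w_c,\bar w_c$. If $t>t^*$, it is the whole interval. If $t\le t^*$, we must
remove $[x_1,x_2]$, where $x_1\le x_2$ are the positive critical values of $f$. In both
cases $w_r$ increases on $J$. Let $\zeta_r,\zeta_c$ be the corresponding saddles, and put
\[
d(x)=H(w_c)-H(w_r),\qquad\text{so that}\quad d'(x)=\Re\zeta_c-\zeta_r .
\]
The sum of $f(1/w)$ over the three roots is $T/x+2cx/(x^2+a^2)$. Indeed, both expressions
are rational in $x$, vanish at infinity, and have the same poles and residues. Hence
\begin{equation}\label{mono}
2x\,d'(x)=T+\frac{2cx^2}{x^2+a^2}-3f(w_r)f(1/w_r).
\end{equation}
By \eqref{ff}, and since $0<w_r<1$, this is \emph{strictly increasing on $J$}.

The set of passes of $x\in J$ is $\{\zeta_r\}$, or $\{\zeta_c,\bar\zeta_c\}$, or all three
saddles. We call $x$ single, double or triple accordingly. By Lemma \ref{passes}(b), the
first two conditions are open. At a triple point $d=0$, and nearby points with $d>0$ are
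double. Points near $0$ are double, and points of $J$ near $f(1)$ are single.

Let $x$ be a triple point with $(x,f(1))\subset J$. We claim that $d'(x)<0$. Otherwise
\eqref{mono} gives $d>0$ on $(x,f(1))$. That whole interval would then be double, which is
false near $f(1)$.

Suppose $t>t^*$. By connectedness there is a triple point $x_0$. The claim and \eqref{mono}
give $d'<0$ on $(0,x_0]$. So $x_0$ is the least zero of $d$, and it is the only triple
point. Thus $\Sigma_t\cap\mathbb R=[-x_0,x_0]$. As functions of $z$, the three saddle values
have the gradients $\zeta_r,\zeta_c,\bar\zeta_c$. At $x_0$ these points are not collinear,
since $d'(x_0)<0$. By Lemma \ref{passes}(b), three arcs of $\Sigma_t$ meet at $x_0$, and
exactly one of them enters the upper half-plane.

Suppose $t\le t^*$. For $x\in[x_1,x_2]$ with $x<f(1)$, all saddles are real and lie to the
right of $x$. By (ii) the only pass comes from the largest root. It is simple unless $x=x_1$.
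As $x$ increases to $x_1$, the limits satisfy $w_r\le w_c$, and so $\zeta_c\le\zeta_r$. The
function $\phi_{x_1}$ decreases on $[x_1,\zeta_r]$, because its derivative can vanish inside
this interval only at the double zero $\zeta_c$. Hence $d(x_1-)\ge0$ and $d'(x_1-)\le0$. By
\eqref{mono}, $d>0$ on $(0,x_1)$, so all these points are double. If $x_2<f(1)$, then
$w_c\le w_r$ at $x_2$, so $d'(x_2+)\ge0$ and $d'>0$ on $(x_2,f(1))$. By the claim this
interval has no triple point, so all its points are single. Thus
$\Sigma_t\cap\mathbb R=[-x_1,x_1]$.

In both cases $\Sigma_t$ coincides with $\mathbb R$ near every double point.

\paragraph{The open first quadrant $\mathcal Q$.}
For $z\in\mathcal Q$ no root of $f(w)=z$ lies on an axis. Looking at large $z$, we find that
exactly two roots $w_a,w_b$ lie in $\mathcal Q$. A root and its saddle lie in the same
quadrant. So by (i) only $w_a$ and $w_b$ can give passes. They coincide for at most one
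point $z_*$, a critical value of $f$, and this requires $t>t^*$. The function
\[
\Delta(z)=|H(w_a)-H(w_b)|
\]
is subharmonic in $\mathcal Q\cap\Omega^\circ$ and continuous up to $(0,f(1))$. Away from
$z_*$ it is locally the modulus of a harmonic function with nonzero gradient.

By Lemma \ref{passes}(b), the set $\Sigma_t\cap\mathcal Q\setminus\{z_*\}$ is locally an
analytic arc on which $\Delta=0$. By our study of the axes, each of its components is a
closed curve, or an arc whose ends tend to $z_*$ or to the right endpoint of
$\Sigma_t\cap\mathbb R$. The maximum principle for $\Delta$ excludes closed curves, and also
arcs with both ends at the same point. For $t\le t^*$ no component is left. For $t>t^*$ the
arc that starts at $x_0$ must end at $z_*$, and there is no other. This proves the
descriptions in (a) and (b). The analytic continuations are obtained next. \qed

\subsection{Proof of Theorem \ref{thm:main}(a)}

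The set $\Omega^\circ\setminus\Sigma_t$ is connected, and on it \eqref{sum} has a single
term. This term is determined by $D_z$ and its pass, and does not depend on the branch of
$V$. So the local expressions for $F_j$, $(\rho F_j')^{1/2}$, $g_j'$ and $e^{ng_j}$ fit
together to analytic functions on $\Omega^\circ\setminus\Sigma_t$. We saw that near
$\partial\Omega$ they equal $F$, $(\rho F')^{1/2}$, $g'$ and $e^{ng}$. Also $F'\ne0$, since
$f\circ F$ is the identity. This completes the proof of Theorem \ref{thm:body}. Formula
\eqref{mainA} follows from Proposition \ref{rep} and compactness. \qed

\subsection{Proof of Theorem \ref{thm:pearcey}}

At $t=t^*$ we have $q=9p$, and so
\[
f(w)-x_*=\rho\,\frac{(w-\sqrt{3p})^3}{w^2+p},\qquad
f'(w)=\rho\Big(\frac{w^2-3p}{w^2+p}\Big)^2 .
\]
Hence $s_*$ is the only saddle of $x_*$, and it is the pass. We have
$S(s)=x_*-k_4(s-s_*)^3+\cdots$, with $k_4>0$ because $1/F$ decreases on $(f(1),\infty)$.
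Also $k_2>0$, because $(\log F)'=1/(wf'(w))$ at $w=F(s)$ and $wf'(w)$ increases for $w>1$.

By (ii), the sector of $D_{x_*}$ at $s_*$ points to the left. So the arc $L$ in
\eqref{intrep} arrives from the direction $e^{-3\pi i/4}$ and leaves in the direction
$e^{3\pi i/4}$. We take $V$ real on $\mathbb R$ and apply \eqref{intrep} at $\bar z$. This
represents $\psi(z)$ as an integral with exponent $N(zs-\U(s))$.

By \eqref{param} everything depends analytically on $t$. The function $\partial_t\Re\U$ is
harmonic outside $\Omega$, behaves like $\log|s|$ at infinity, and vanishes on
$\partial\Omega$ by \eqref{quad}. So $\partial_t\U=\log F$ near $s_*$. With
$s=s_*-\varepsilon_*\xi$, Taylor's formula gives
\[
N(zs-\U(s))=N(zs_*-u(s_*))+\tfrac14\xi^4+\tfrac12\tau\xi^2-y\xi
+\OO\big(N^{-1/4}(|\xi|+|\xi|^5)\big).
\]
We may take $L$ short and straighten it to the rays $\arg\xi=\pm\pi/4$. There
$\xi^4=-|\xi|^4$ dominates the other terms for large $\xi$. Integration gives the result.
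\qed

\section{Proofs of the results for $t>t_c$ and near $t_c$}\label{sec:post}

\subsection{Contours}

In the upper half-plane, off $i[0,a]$, we have
\[
e_0/e_+=e^{N\varphi},\qquad\varphi(z)=T\log(-iz)-c\log(-iz-a)+iaz-\kappa,\qquad\Re\varphi=h .
\]
The function $M=e_-/e_+$ is analytic in the upper half-plane off $i[a,\infty)$. From
$\log(1+x)\le x$ we get
\begin{equation}\label{M}
N^{-1}\log|M(z)|\le2a\Im z\,\big(c|z-ia|^{-2}-1\big),\qquad\Im z\ge0 .
\end{equation}
We use three contours. The number $\delta>0$ is small.
\begin{itemize}
\item $\Gamma_0$ is the positively oriented circle $|z|=\sqrt T$.
\item $\Gamma$ runs from $0$ up the right side of $i[0,2a-\beta]$, once counterclockwise
around $|z-ia|=\beta-a$, and back to $0$ down the left side.
\item $\Lambda$ is the curve $\Im z=\delta(1+|\Re z|)$, oriented from left to right. Since
$a^2>c$, it passes below the disk $|z-ia|\le\sqrt c$.
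\end{itemize}

In the critical window we start from the contours for $t_c$. We use the local variable $\xi$
given by $z=i(b+\varepsilon\xi)$. For $|z-ib|\le\delta$,
\begin{equation}\label{cubic}
N\varphi(z)=\theta(\xi)+\OO\big(\varepsilon(|\xi|^2+|\xi|^4)\big),\qquad
\theta(\xi)=-\tfrac13\xi^3+\sigma\xi .
\end{equation}
In this disk we replace $\Gamma$ by the wedge $\mathcal L_-=\{\xi=-1+re^{\pm2\pi i/3}\}$ and
$\Gamma_0$ by the wedge $\mathcal L_+=\{\xi=1+re^{\pm\pi i/3}\}$, $r\ge0$. Both are oriented
upward in the $\xi$-plane. By \eqref{signs}, the ends of the wedges can be joined to the
circles within $\{h<0\}$ and $\{h>0\}$, respectively, so that $\Gamma\subset\{\Re\xi\le-1\}$.
We modify $\Gamma_0$ symmetrically near $-ib$.

In both regimes, and away from $i\beta$, the function $e^{N\varphi}$ is exponentially small on
$\Gamma$, and $e^{-N\varphi}$ is exponentially small on the upper half of $\Gamma_0$.

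\subsection{An integral equation}

For $E\in L^\infty(\Gamma)$ and $Y\in L^\infty(-\Lambda)$ put
\[
\mathcal BE(z)=\frac1{2\pi i}\int_\Gamma\frac{E(\zeta)e^{N\varphi(\zeta)}}{\zeta-z}\,d\zeta,
\qquad
\mathcal HY(z)=\frac1{2\pi i}\int_\Lambda\frac{Y(-\zeta)M(\zeta)}{\zeta-z}\,d\zeta .
\]
By \eqref{M}, the operator $\mathcal H$ has exponentially small norm on $L^\infty(-\Lambda)$.
So for large $N$ each $E$ determines a unique solution of $Y=\mathcal BE+\mathcal HY$ on
$-\Lambda$. We extend it by
\begin{equation}\label{Y}
Y(z)=\mathcal BE(z)+\mathcal HY(z)-\one_{\text{above }\Lambda}\,M(z)Y(-z).
\end{equation}
By the Plemelj formula, $Y$ is analytic outside $\Gamma$ and off $i[0,\infty)$. Moving
$\Lambda$ slightly when $z$ is close to it, we also obtain
\begin{equation}\label{Hsmall}
\mathcal HY(z)=\OO\big(e^{-\eta N}\|E\|_\infty/(1+|z|)\big),\qquad z\in\C\setminus\Lambda .
\end{equation}
Put $\psi_\pm(z)=e_\pm(z)Y(\pm z)$. The function $K=(\psi_++\psi_-)/e_0$ is even. Above
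$\Lambda$ it equals $e^{-N\varphi}(\mathcal BE+\mathcal HY)$. So it is analytic everywhere
outside $\Gamma$ and $-\Gamma$. Define the linear operator
\[
\mathcal TE(z)=-\frac1{2\pi i}\oint_{\Gamma_0}\frac{K(\zeta)}{\zeta-z}\,d\zeta .
\]

\begin{lemma}\label{solve}
Suppose that $E=1+\mathcal TE$ on $\Gamma$, with $\|E\|_\infty$ bounded as $N\to\infty$. Then
\begin{equation}\label{PW}
P_{n,N}=\frac{e_0}W\big(1+\mathcal TE+\OO(e^{-\eta N})\big)\ \text{ in }G_0,\qquad
P_{n,N}=\frac{e_+}W\big(\mathcal BE+\OO(e^{-\eta N})\big)\ \text{ in }G_+,
\end{equation}
uniformly on any given compact subsets, provided $\delta$ is small enough.
\end{lemma}

\begin{proof}
The equation extends $E$ to an even analytic function inside $\Gamma_0$. Since $\Gamma_0$
can be enlarged, $E$ extends to an entire function. Outside $\Gamma_0$ it satisfies
$E+K=1+\mathcal TE$. We may now shrink $\Gamma$ towards $i[0,a]$, which continues $Y$ to
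$\C\setminus i[0,\infty)$. The function $Y$ is bounded near $0$, where $e^{N\varphi}$
vanishes. It is $\OO(1/z)$ at infinity, by \eqref{M}, \eqref{Y} and \eqref{Hsmall}. So
$\psi_\pm$ satisfy the hypotheses of Lemma \ref{typeI}.

Let $P=(e_0E+\psi_++\psi_-)/W$, so that $P(-z)=(-1)^nP(z)$. In the upper half-plane,
\begin{equation}\label{exact}
P=\frac{e_+}W\Big[\big(\mathcal BE+\one_{\text{outside }\Gamma}\,Ee^{N\varphi}\big)
+\big(\mathcal HY+\one_{\text{below }\Lambda}\,M(z)Y(-z)\big)\Big].
\end{equation}
The first bracket does not change when $\Gamma$ is widened to a larger loop based at $0$. So
it is analytic in the half-plane, and so are the second bracket and $e_+/W$. Moreover $P$ is
analytic across $\mathbb R\setminus\{0\}$ and bounded near $0$. Hence $P$ is entire. Outside
$\Gamma_0$ we have $P=(e_0/W)(1+\mathcal TE)\sim z^n$. So $P$ is a monic polynomial of degree
$n$, and $P=P_{n,N}$ by Lemma \ref{typeI}.

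This proves \eqref{PW} outside $\Gamma_0$. Inside $\Gamma_0$ it follows from \eqref{exact},
with \eqref{signsG}, \eqref{M}, \eqref{Hsmall} and parity. Points near a contour cause no
difficulty. Away from $\pm i\beta$ the densities are analytic and exponentially small, so
the contour can be moved.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(b)}

For $t>t_c$ the contours $\Gamma$ and $\Gamma_0$ are a fixed distance apart. We have
$|e^{N\varphi}|\le1$ on $\Gamma$, and $K=\OO(e^{-\eta N}\|E\|_\infty)$ on $\Gamma_0$. So
$\mathcal T$ has exponentially small norm, the equation $E=1+\mathcal TE$ is solvable, and
$\mathcal TE=\OO(e^{-\eta N})$.

On $\Gamma$, the function $\Re\varphi$ attains its maximum only at $i\beta$. There
$\varphi(i\beta+x)=-\frac12\varphi_2x^2+\OO(x^3)$, and $\Gamma$ runs from right to left. The
saddle point method gives
\[
\mathcal BE(z)=\frac{1+\OO(N^{-1})}{\sqrt{2\pi N\varphi_2}\,(\beta+iz)} .
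\]
Now use \eqref{PW}, and parity for $G_-$. \qed

\subsection{Proof of Theorem \ref{thm:main}(c)}

Let $\mathcal A$ be the operator on $L^2(0,\infty)$ with kernel $\Ai(\sigma+x+y)$. Then
$\mathcal A^2$ is the Airy kernel operator of $(\sigma,\infty)$. We use the following
standard facts \cite{TW}. First, $\|\mathcal A\|<1$, uniformly for bounded $\sigma$. Second,
$Z_0=(I-\mathcal A^2)^{-1}\Ai(\sigma+\cdot)$ satisfies
\begin{equation}\label{TW}
Z_0(0)=\qh(\sigma),\qquad \mathcal AZ_0(0)=\int_\sigma^\infty\qh(x)^2dx .
\end{equation}
Define uniformly bounded operators $\mathcal W:L^\infty(\Gamma)\to L^2(0,\infty)$ and
$\mathcal V:L^2(0,\infty)\to L^\infty(\Gamma)$ by
\[
\mathcal WE(x)=\frac1{2\pi i}\int_{\mathcal L_-\cap\Gamma}E\,e^{\theta(\xi)+x\xi}d\xi,\qquad
\mathcal VZ(\xi)=\int_0^\infty Z(x)e^{x\xi}dx .
\]
Recall that $\frac1{2\pi i}\int_{\mathcal L_\mp}e^{\pm(\theta(\xi)+x\xi)}d\xi=\Ai(\sigma+x)$.
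Hence $\mathcal W1=\Ai(\sigma+\cdot)$ and $\mathcal W\mathcal V=\mathcal A$, up to
exponentially small errors.

By \eqref{cubic}, if $\delta$ is small then
$e^{\pm N\varphi}=e^{\pm\theta}+\OO(\varepsilon e^{-\eta|\xi|^3})$ on the local part of
$\mathcal L_\mp$. Also $1/(\xi-\xi')=\int_0^\infty e^{-x(\xi-\xi')}dx$ when $\Re\xi\ge1$ and
$\Re\xi'\le-1$. On $\mathcal L_+\cap\Gamma_0$ this gives
\begin{equation}\label{Kloc}
K=-e^{-\theta(\xi)}\int_0^\infty e^{-y\xi}\,\mathcal WE(y)\,dy
+\OO\big(\varepsilon e^{-\eta|\xi|^3}\|E\|_\infty\big).
\end{equation}
We insert this into $\mathcal TE(z)$ for $z\in\Gamma$, and use the same identity for the
Cauchy kernel. The wedge at $-ib$ is at a fixed distance from $\Gamma$, so it contributes
$\OO(\varepsilon\|E\|_\infty)$. The rest of $\Gamma_0$ contributes an exponentially small
amount. Therefore
\[
\mathcal T=\mathcal V\mathcal A\mathcal W+\OO(\varepsilon)
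\quad\text{in the operator norm of }L^\infty(\Gamma).
\]
The operator $I-\mathcal W\mathcal V\mathcal A=I-\mathcal A^2+o(1)$ has a uniformly bounded
inverse. So does $I-\mathcal V\mathcal A\mathcal W$, by the identity
\[
(I-\mathcal V\mathcal A\mathcal W)^{-1}
=I+\mathcal V\mathcal A\,(I-\mathcal W\mathcal V\mathcal A)^{-1}\mathcal W .
\]
Hence $E=1+\mathcal TE$ has a uniformly bounded solution for large $N$.

Apply $\mathcal W$ to this equation. For $Z=\mathcal WE$ we obtain
\[
Z(x)=\Ai(\sigma+x)+\mathcal A^2Z(x)+\OO(\varepsilon e^{-x}).
\]
So $Z=Z_0+\OO(\varepsilon)$, first in $L^2$ and then uniformly.

Finally, let $z$ stay away from $\pm ib$. On the wedges at $ib$ we have
$d\zeta/(\zeta-z)=\varepsilon(b+iz)^{-1}(1+\OO(\varepsilon\xi))\,d\xi$. With \eqref{Kloc} and
the evenness of $K$, this gives
\[
\mathcal BE(z)=\frac{\varepsilon Z(0)}{b+iz}+\OO(\varepsilon^2),\qquad
\mathcal TE(z)=\varepsilon\,\mathcal AZ(0)\Big(\frac1{b+iz}+\frac1{b-iz}\Big)
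+\OO(\varepsilon^2).
\]
The result follows from \eqref{TW}, \eqref{PW} and parity. \qed

\subsection{Proof of Theorem \ref{thm:zeros}}

The leading terms in Theorem \ref{thm:main} have no zeros. So all zeros of $P_{n,N}$ tend to
$\Sigma_t$, and $n^{-1}\log|P_{n,N}|$ converges off $\Sigma_t$ to the stated function. Every
weak limit of the zero counting measures therefore has the stated potential off $\Sigma_t$.
Since $\Sigma_t$ has zero area, this determines the limit $\mu_t$. The gradient of the
potential jumps across each arc of $\Sigma_t$. For $t<t_c$ the jump is $1/t$ times the
difference of two distinct passes. For $t\ge t_c$ it is a nonzero multiple of $\nabla h$ on
the upper arcs, and of $\nabla\log|M|$ on the interval. So the support of $\mu_t$ is all of
$\Sigma_t$. \qed

\section{Conclusion and further work}

For $a^2\ge2c$, which is the setting of \cite{KKL}, we now have strong asymptotics off the
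mother body for every fixed $t>0$ and real $cN$, and in the two scaling windows. We have not
treated the intermediate range $N^{-2/3}\ll|t-t_c|\ll1$. Nor have we treated $t\le t_0$ when
$c<a^2<2c$, or the case $a^2\le c$. In the last case the disks of radius $\sqrt c$ about
$\pm ia$ meet, and the contour $\Lambda$ is no longer available.

\end{document}
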